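# A Four-Message Distributed Index Coding Problem Whose Capacity Region Cannot Be Computed from the Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadeghi gave an inner bound for index coding when distributed sources reach all receivers through one deterministic multiple access channel (MAC), and evaluated it on a four-message instance. We determine when this bound can be improved to a capacity formula for that instance, among all placements that store each message whole at exactly one source. If messages 2 and 3 share a source, the capacity region has a single-letter formula for every deterministic MAC. Otherwise, no algorithm that is given the MAC can approximate the region to within any fixed number of bits, and no finite-letter formula with computable alphabet bounds exists. This holds with two sources, with only three messages of positive rate, and for MACs that are injective in each input. The channel alphabets are finite, but their size is not bounded.

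## I. Introduction

In the distributed index coding model of [1], several sources hold the messages and transmit over a noiseless MAC. All receivers observe the same output and differ only in what they want and what they already know. The paper [1] gives a composite-coding inner bound and compares several message placements on one instance with four messages. It leaves two questions open.

- How far can the inner bound be improved? In particular, can it be completed to a capacity formula for this instance, valid for every deterministic MAC?
- Does the answer depend on where the messages are stored?

We answer both for every placement in which each message is stored whole at exactly one source. If one source can form the composite message $M_2+M_3$, standard arguments give the capacity region (Theorem 3). If none can, the region cannot be computed from the channel, even approximately (Theorem 4 and Corollary 1). This is the main result. Examples 4 and 5 of [1] both use two sources with two messages each, and they fall on opposite sides.

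Earlier results on small instances are positive. The centralized capacity region is known for up to five messages [2]. With orthogonal links of equal capacity from servers holding all subsets of the messages, the region is known for three messages [3] and the sum capacity for four [4]. Undecidability is known for a partially fixed-size variant of index coding [5] and for a threshold on the centralized broadcast rate [6]. In both results the number of messages is unbounded, whereas our instance is fixed.

The closest results concern interference channels, and we quote them from the account in [7]. Peng ruled out approximating the sum capacity of a one-sided interference channel to within one bit, and a single deterministic two-user interference channel can have a noncomputable sum capacity. Our setting is more constrained in two ways. First, the receivers have no separate outputs, and with a common output two independent senders with one message each give a single-letter problem. Second, our channels are injective in each input, a property under which two-user deterministic interference channels are solved [8]. Our proof does not use the results quoted from [7].

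The proof relies on two outside theorems: the hardness theorem behind the refutation of the Aldous–Lyons conjecture [9], [10], and the polynomial Freiman–Ruzsa theorem [11]. What we add is a channel on which aligning $M_2$ with $M_3$ at receiver 1 forces the code to repeat symbols across channel uses. The pattern of repetitions then defines a finite group action.

## II. Problem Formulation and Background

Logarithms are binary unless a base is shown. The messages $M_j\in[1:2^{nR_j}]$ are independent and uniform. Source $k\in[1:K]$ holds $M_{\mathcal T_k}$ and maps them to a sequence $X_k^n$. Every receiver observes
$$Y_i=f(X_{1,i},\dots,X_{K,i}),\qquad i\in[1:n],$$
where $f$ is a function on finite alphabets. Receiver $j$ estimates $M_j$ from $Y^n$ and its side information. The capacity region $\mathcal C(f)$ is the closure of the set of rate tuples achievable with vanishing average error probability.

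A placement is *nonredundant* if the sets $\mathcal T_k$ partition the messages. The MAC is *injective* if each input is determined by the output and the other inputs. The binary adder MAC $y=\sum_k x_k$ used in [1] is injective.

**Example 1.** The instance of [1], taken there from [2], is
$$(1|4),\quad(2|3,4),\quad(3|1,2),\quad(4|2,3),\tag{1}$$
where $(j|\mathcal A_j)$ means that receiver $j$ knows $M_{\mathcal A_j}$. Example 4 of [1] uses the placement $\{1,2\},\{3,4\}$. Example 5 of [1] uses $\{1,4\},\{2,3\}$.

### A. Tests for Finite Actions

A *test* consists of words $w_1,\dots,w_q$ in a finitely generated free group and a set $\mathcal P\subseteq\{0,1\}^q$. When the group acts on a nonempty finite set, a point $i$ *passes* if $(\mathbf 1[w_j i=i])_{j=1}^q\in\mathcal P$.

**Theorem 1** (Bowen, Chapman, Lubotzky and Vidick [9]; Bowen, Chapman and Vidick [10]). *An algorithm converts each Turing machine into a test with the following properties. If the machine halts, every point passes in some finite action. If it does not halt, there is $\gamma>0$ such that in every finite action at least a fraction $\gamma$ of the points fail.*

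This combines the theorem $\mathsf{TailoredMIP}^*=\mathsf{RE}$ of [10] with the conversion of tailored games into subgroup tests in [9]. A subgroup test draws one of finitely many conditions of the above form at random. We have taken the conjunction of those with positive probability.

### B. Entropy of Sums

For independent random variables in an abelian group, the Kaimanovich–Vershik inequality [12] states that
$$H(X+Z+Z')+H(X)\le H(X+Z)+H(X+Z').\tag{2}$$
Let $U_L$ denote a uniform element of a subspace $L$, independent of everything else.

**Theorem 2** (Gowers, Green, Manners and Tao [11, Theorem 1.3]). *For each prime $p$ there is a constant $C_p$ such that, if $Z,Z'$ are i.i.d. in a finite vector space over $\mathbb F_p$, then some subspace $L$ satisfies*
$$H(Z+U_L)-\tfrac12H(Z)-\tfrac12\log|L|\le C_p\big(H(Z+Z')-H(Z)\big).$$

## III. A Dichotomy for the Capacity Region

For a set $\mathcal J$ of messages, let $X_{-\mathcal J}$ denote the inputs of the sources that hold no message of $\mathcal J$.

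**Theorem 3.** *Consider (1) with a nonredundant placement in which $M_2$ and $M_3$ share a source. For every deterministic MAC, $\mathcal C(f)$ is the set of nonnegative tuples such that, for some $p(q)\prod_kp(x_k|q)$ with $|\mathcal Q|\le9$,*
$$\sum_{j\in\mathcal J}R_j\le H(Y|X_{-\mathcal J},Q)\tag{3}$$
*for every singleton $\mathcal J$ and for $\mathcal J=\{1,2\},\{1,3\},\{1,4\},\{3,4\}$.*

*Proof.* Given $Y^n$ and the messages outside a listed set $\mathcal J$, the decoders in $\mathcal J$ can be run one after another. For the four pairs, suitable orders are $(1,2)$, $(1,3)$, $(4,1)$ and $(3,4)$. Fano's inequality gives
$$n\sum_{j\in\mathcal J}R_j\le H(Y^n|M_{\mathcal J^c})+o(n)\le\sum_iH(Y_i|X_{-\mathcal J,i})+o(n).$$
The inputs of different sources are independent. Thus (3) holds with $Q$ the time index, and Carathéodory's theorem bounds $|\mathcal Q|$.

For achievability, replace $M_2,M_3$ by their sum $M_{23}$ modulo the larger of their alphabet sizes. Given an i.i.d. sequence $Q^n$, each source uses an independent random codebook indexed by those of $M_1,M_{23},M_4$ that it holds. Receivers 1 to 4 search by joint typicality over $(M_1,M_{23})$, $(M_1,M_2)$, $(M_3,M_4)$ and $(M_1,M_4)$, respectively. Since $M_{23}$ has rate $\max(R_2,R_3)$, the usual MAC union bound gives the strict forms of (3). ∎

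**Theorem 4.** *Consider (1) with a fixed nonredundant placement in which $M_2$ and $M_3$ are at different sources. Let $f$ range over injective deterministic MACs, given as tables, and let $\mathbf R$ range over nonnegative rational tuples with $R_4=0$. The set of pairs $(f,\mathbf R)$ with $\mathbf R\notin\mathcal C(f)$ is not recursively enumerable.*

To state the consequence for formulas, we define a *finite-letter description* to be an algorithm that, given $f$, outputs:

- finitely many random variables with specified finite alphabets;
- finitely many auxiliary real variables, each confined to a bounded closed rational interval;
- a finite and/or combination of non-strict polynomial inequalities, with rational coefficients, in the rates, the auxiliary variables, the probabilities and the joint entropies.

The region described is the set of rate tuples for which the system has a solution. This allows composite rates, Markov conditions, choices of decoding sets, time sharing and any computable number of channel letters.

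**Corollary 1.** *For the placements and channels of Theorem 4:*

*(a) there is no constant $\Delta$ for which an algorithm outputs, for every $f$, a rational polytope within Hausdorff distance $\Delta$ of $\mathcal C(f)$;*

*(b) no finite-letter description gives $\mathcal C(f)$ for every $f$.*

*Proof.* (a) The channel made of $s$ parallel copies of $f$ is injective and has capacity region $s\,\mathcal C(f)$. Since $\mathcal C(f)$ is closed, $\mathbf R\notin\mathcal C(f)$ exactly when, for some $s$, the point $s\mathbf R$ is farther than $\Delta$ from the polytope returned for that channel. This condition is recursively enumerable.

(b) For rational $\mathbf R$, the system has the form $g\ge0$, where $g$ is a computable continuous function on the product of a simplex and a box. Its maximum can be approximated to any precision. Hence the condition $\max g<0$ is recursively enumerable. ∎

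Sections IV and V prove Theorem 4. Until the last step, the placement is $\{1,2\},\{3,4\}$.

## IV. A Channel for Each Test

### A. Letters

Fix a test. Let $\mathcal B$ be a ball of radius at least one about the identity $1$ of the free group, containing $w_1,\dots,w_q$. Put $m=|\mathcal B|\ge3$ and $r=m+2$. A *type* is a colouring $\tau:\mathcal B\to[1:m]$ such that
$$\big(\mathbf 1[\tau(w_j)=\tau(1)]\big)_{j=1}^q\in\mathcal P.$$
There are at most $m^m$ types. We assume that one exists, since otherwise no point of any action passes.

A *letter* has $d$ coordinates, called ports, arranged in three levels. Each port has a *context*. Every possible context $\xi$ has its own alphabet $A_\xi$ of $h$ symbols, and these alphabets are disjoint. Thus a symbol determines its context. A letter is formed by choosing a type $\tau$ and then, level by level, a symbol for each port from the alphabet of its context.

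1. For $w\in\mathcal B$, port $a_w$ has context $\tau(w)$. Put $\hat a_w=a_1$ if $\tau(w)=\tau(1)$, and $\hat a_w=a_w$ otherwise.
2. For $w,w'\in\mathcal B$ with $ww'\in\mathcal B$, port $e_{w,w'}$ has context $(w,\hat a_{w'},\hat a_{ww'})$.
3. One port $z$ has as its context the list of the values of all other ports.

The intended meaning is that a channel use is a point $i$ of an action. Port $a_w$ names the point $wi$, and port $e_{w,w'}$ names the edge from $w'i$ to $ww'i$. Port $z$ will make the channel injective. Enforcing composition by matching such tuples is an idea from the theory of database dependencies [13].

Let $D$ be the set of letters and $A=\bigcup_\xi A_\xi$. The parameters are integers
$$h\ge m+m^3+m^m,\qquad \kappa\ge6d+7.$$
Then $|D|\le m^mh^d\le h^{d+1}$ and $|A|\le mh+m^3h^3+m^mh^d\le h^{d+1}$. Let $p$ be the least prime above $h^\kappa$, so that $p\le2h^\kappa$.

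**Lemma 1.** *The set $A$ can be identified with a subset of $\mathbb F_p$ such that:*

*(G1) if $s_1+s_2=s_3+s_4$ with all $s_j\in A$, then $s_1\in\{s_3,s_4\}$;*

*(G2) every invertible affine map of $\mathbb F_p$ other than the identity sends at most two elements of $A$ into $A$.*

*Proof.* Give the symbols independent uniform values. A collision, or a failure of (G1), is the vanishing of a nonzero linear form in at most four symbols.

A failure of (G2) gives two different ordered triples $(s_j)$ and $(t_j)$, each of distinct symbols, with
$$(t_2-t_1)(s_3-s_1)=(t_3-t_1)(s_2-s_1).$$
This is not a polynomial identity. If it were, unique factorization would give $t_j-t_1=\pm(s_j-s_1)$ for $j=2,3$, with a common sign. The plus sign makes the triples equal, and the minus sign gives $s_2=t_1=s_3$.

There are at most $2|A|^6$ bad events, each of probability at most $2/p$. Their total probability is at most $4/h<1$. ∎

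Such an identification can be found by exhaustive search. From now on $D\subseteq W=\mathbb F_p^d$.

### B. The Channel

Let $\pi:W\to\mathbb F_p^2$ keep the ports $a_1$ and $z$, and let $W_0=\ker\pi$. The inputs are
$$x_1=(b_0,b_1,u)\in W_0\times W_0\times D,\qquad x_2=(c,v)\in\{0,1\}\times W,$$
and the output is
$$f_{\kappa,h}(x_1,x_2)=\big(c,\ b_{1-c},\ b_c+u+v\big)\in\mathcal Y=\{0,1\}\times W_0\times W.\tag{4}$$

The output and $x_1$ clearly determine $x_2$. The output and $x_2$ determine $\pi u$, whose port $z$ determines $u$, and then they determine $b_0,b_1$. So the MAC is injective.

The target tuple $\mathbf R^*$ is
$$R_1^*=(2d-2-r)\log p,\quad R_2^*=r\log h,\quad R_3^*=1+r\log p,\quad R_4^*=0.$$
The first three rates are positive, because $d\ge2m+1$. Moreover,
$$R_1^*+R_3^*=\log|\mathcal Y|.\tag{5}$$

**Lemma 2.** *If every point passes in some finite action, then $\mathbf R^*\in\mathcal C(f_{\kappa,h})$ for all admissible $\kappa,h$.*

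*Proof.* Let the group act on $\Omega$, and index a block of channel uses by $\Omega$. Join $i$ to $wi$ whenever $w\in\mathcal B$ and $wi\ne i$. This graph has degree at most $m-1$, so it has a proper colouring $\chi:\Omega\to[1:m]$. We have $\chi(wi)=\chi(i)$ exactly when $wi=i$. Hence $\tau_i(w)=\chi(wi)$ is a type.

Let $L\subseteq W^\Omega$ consist of the vectors
$$a_w(i)=\alpha(wi),\qquad e_{w,w'}(i)=\beta(w,w'i),\qquad z(i)=\zeta(i),$$
where $\alpha,\zeta:\Omega\to\mathbb F_p$ and $\beta:\mathcal B\times\Omega\to\mathbb F_p$ are arbitrary. It is a subspace of dimension $r|\Omega|$, and $L+W_0^\Omega=W^\Omega$.

Choose first $\alpha(i)\in A_{\chi(i)}$, then $\beta(w,i)\in A_{(w,\alpha(i),\alpha(wi))}$, and then $\zeta(i)$ in the alphabet of its context. This produces $h^{r|\Omega|}$ elements of $L\cap D^\Omega$.

In each block, source 1 sends a piece of $M_2$ as one of these elements $u$. Source 2 sends a piece of $M_3$ as a uniform pair $(c,v)\in\{0,1\}^\Omega\times L$. The rates are $R_2^*$ and $R_3^*$.

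The pair $(c,u+v)$ is uniform on $\{0,1\}^\Omega\times L$ and independent across blocks. Receiver 1 therefore sees a memoryless block channel with input $(b_0,b_1)$. A uniform input gives a uniform output, and the output entropy given the input is $|\Omega|R_3^*$. By (5) and the channel coding theorem, $M_1$ can be sent at any rate below $R_1^*$.

Receivers 2 and 3 also decode $M_1$, and so obtain $(c,u+v)$. Each knows the other's message and recovers its own. ∎

## V. The Converse

We show that if $\mathbf R^*$ lies in the capacity region for all $\kappa,h$, then there are finite actions in which almost every point passes. No linearity of the codes is assumed.

### A. From Codes to Subspaces

We first record a counting bound in the style of Odlyzko [14]. Let $L$ be a subspace of $W^n$. List the $dn$ coordinates level by level, starting with the coordinates $a_1(i)$. Call a coordinate a *pivot* if, on $L$, it is not a linear combination of earlier coordinates. There are $\dim L$ pivots. On a coset of $L$, each coordinate is an affine function of the pivots of its own and lower levels.

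Suppose that $\mathcal U\subseteq D^n$ lies in one coset of $L$ and has *fixed types*, meaning that the type at each position is the same for all its elements. Given the pivots of lower levels, each pivot has a known context and hence at most $h$ values. Therefore
$$|\mathcal U|\le h^{\dim L}.\tag{6}$$

**Lemma 3.** *Suppose $\mathbf R^*\in\mathcal C(f_{\kappa,h})$, and put $\epsilon=\log_h(2m^m)$. For arbitrarily large $n$, there are a subspace $L\subseteq W^n$ and a set $\mathcal U\subseteq D^n$ with fixed types, lying in one coset of $L$, such that*
$$|\mathcal U|\ge h^{(r-\epsilon)n},\qquad \dim L\le(r+\epsilon)n,$$
*and at least $\big(1-\frac{d+1}{\kappa}-2\epsilon\big)n$ of the coordinates $a_1(i)$ are pivots.*

*Proof.* In this proof the channel is fixed, $n\to\infty$, and input and output symbols stand for whole sequences. Take codes whose rates tend to $\mathbf R^*$ and whose error probabilities tend to zero. Fix $M_4$ at a value that does not increase the error probability. Fano's inequality gives
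$$I(M_1;Y)\ge nR_1^*-o(n),\quad H(X_1|M_1)\ge nR_2^*-o(n),\quad H(X_2)\ge nR_3^*-o(n).$$
By injectivity and independence,
$$H(Y)=I(M_1;Y)+I(X_1;Y|M_1)+H(X_2).$$
Together with (5), this yields
$$H(Y)=n\log|\mathcal Y|-o(n),\quad I(X_1;Y|M_1)=o(n),\quad H(X_2)=nR_3^*+o(n).\tag{7}$$

The pair $(c,\pi(u+v))$ is a function of $Y$ with fibres of equal size, so its entropy is $n(1+2\log p)-o(n)$. Hence $H(c)=n-o(n)$, and
$$H(v|c)\le rn\log p+o(n),\qquad H(\pi v|c)\ge2n\log p-n\log|D|-o(n).\tag{8}$$

*Step 1: $M_2$ is carried by $u$.* Write $b=(b_0,b_1)$. Since $H(c)=n-o(n)$, we have $\sum_i|\Pr(c_i=0)-\frac12|=o(n)$. The sequence $c$ is independent of $(M_1,X_1)$, and the output reveals $c$ and each $b_{1-c_i,i}$. Thus
$$\begin{aligned}
I(X_1;Y|M_1)&\ge H\big((b_{1-c_i,i})_{i=1}^n\,\big|\,c,M_1\big)\\
&\ge\sum_{i=1}^n\sum_{j=0}^1\Pr(c_i=1-j)\,H(b_{j,i}|M_1,b^{i-1})\\
&\ge\tfrac12H(b|M_1)-o(n).
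\end{aligned}$$
So $H(b|M_1)=o(n)$ and $H(u|M_1)\ge nR_2^*-o(n)$. Since $(Y,b)$ determines $(c,u+v)$, (7) also gives
$$H(u+v|M_1,c)\le H(v|c)+o(n).$$

For $Z$ independent of $(c,v)$, define $\partial(Z)=H(v+Z|c)-H(v|c)$, which is nonnegative. By Markov's inequality and the bound $H(u|M_1=m_1)\le n\log|D|$, there is a value $m_1$ with the following property. A variable $Z_0$ with the law of $u$ given $M_1=m_1$ satisfies
$$H(Z_0)\ge rn\log h-o(n),\qquad \partial(Z_0)=o(n).\tag{9}$$

*Step 2: a subspace.* Let $Z_j$ be the sum of $2^j$ independent copies of $Z_0$. By (2), $\partial(Z_j)\le2^j\partial(Z_0)$. Let $J\to\infty$ so slowly that $2^J\partial(Z_0)=o(n)$. For some $j<J$,
$$H(Z_{j+1})-H(Z_j)\le\frac{dn\log p}{J}=o(n).$$
Apply Theorem 2 to $Z_j$. Since $H(Z_j+U_L)$ is at least both $H(Z_j)$ and $\log|L|$, it exceeds each of them by $o(n)$. Consequently
$$H(Z_0\bmod L)\le H(Z_j\bmod L)=H(Z_j+U_L)-\log|L|=o(n).\tag{10}$$
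Applying (2) with $X=Z_j$ gives
$$\partial(U_L)\le\partial(Z_j+U_L)\le\partial(Z_j)+H(Z_j+U_L)-H(Z_j)=o(n).$$
By (8), it follows that
$$\log|L|+H(v\bmod L\,|\,c)=H(v+U_L|c)\le rn\log p+o(n).\tag{11}$$

*Step 3: counting.* By (9) and (10), some coset of $L$ contains at least $h^{rn}2^{-o(n)}$ points of $D^n$. Fixing the types loses a factor of at most $m^{mn}$. This gives $\mathcal U$ for large $n$, and (11) gives the upper bound on $\dim L$.

By (6), $\dim L\ge(r-\epsilon)n$. Hence (11) implies $H(v\bmod L\,|\,c)\le\epsilon n\log p+o(n)$. Combining
$$H(\pi v|c)\le\log|\pi L|+H(v\bmod L\,|\,c)$$
with (8) and $\log_p|D|\le(d+1)/\kappa$, we obtain, for large $n$,
$$\dim\pi L\ge\Big(2-\frac{d+1}\kappa-2\epsilon\Big)n.$$
The coordinates $z(i)$ account for at most $n$ of these dimensions. The claim about the $a_1(i)$ follows because they are listed first. ∎

### B. From Subspaces to Repetitions

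For large $h$, Lemma 3 says that (6) is nearly tight. The next lemma is the tool for describing this situation.

**Lemma 4.** *Let $p$ be an odd prime and let $A\subseteq\mathbb F_p$ satisfy (G1). Let $T=\prod_{\mu\in I}T_\mu$, where each $T_\mu\subseteq\mathbb F_p$ has $h\ge2$ elements. Let $G$ be a matrix with column set $I$ and at most $N$ rows, and let $g$ be a vector. Suppose that all entries of $Gt+g$ lie in $A$ for at least a fraction $h^{-\theta N}$ of the points $t\in T$, and that*
$$\eta=\sqrt{4\theta+1/\log h}\le1.$$
*Then $G=G_0+G'$, where each row of $G_0$ has at most one nonzero entry and $\operatorname{rank}G'\le9\eta N$.*

*Proof.* We identify sign vectors with diagonal matrices. Call $t$ good if all entries of $y(t)=Gt+g$ lie in $A$.

*Step 1: every split of the columns nearly splits the rows.* We claim that for each $s\in\{\pm1\}^I$ there is a sign vector $\sigma(s)$ on the rows with
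$$\operatorname{rank}\big(G-\sigma(s)Gs\big)\le\eta^2N.\tag{12}$$

Write $t=(t_+,t_-)$ according to the signs of $s$. For independent uniform $t,t'\in T$, two applications of Cauchy–Schwarz show that $t$, $t'$, $(t_+,t'_-)$ and $(t'_+,t_-)$ are all good with probability at least $h^{-4\theta N}$. Fix a value of $t'$ for which the conditional probability is at least this large. We have
$$y(t)+y(t')=y(t_+,t'_-)+y(t'_+,t_-).$$
When all four points are good, (G1) implies that each row of $G$ annihilates $(0,t_--t'_-)$ or $(t_+-t'_+,0)$. Give the row the sign $+1$ if the first alternative holds, and $-1$ otherwise. The resulting vector $\sigma$ satisfies
$$(G-\sigma Gs)(t-t')=0.$$
Some single $\sigma$ occurs for at least a fraction $2^{-N}h^{-4\theta N}=h^{-\eta^2N}$ of all $t$. A linear system of rank $\rho$ holds on at most a fraction $h^{-\rho}$ of $T$. This proves (12).

*Step 2: the signs are nearly characters.* Choose a set of rows maximizing $\eta$ times its size minus its rank. Its rank is at most $\eta N$. Let $G_1$ consist of the remaining rows. By maximality, any $k$ rows of $G_1$ have rank at least $\eta k$.

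By (12) and subadditivity of rank,
$$\operatorname{rank}\big(G-\sigma(s)\sigma(s')\sigma(ss')G\big)\le3\eta^2N.$$
So for all $s,s'$, at most $3\eta N$ rows $\nu$ of $G_1$ violate the relation $\sigma_\nu(s)\sigma_\nu(s')=\sigma_\nu(ss')$.

This relation is the linearity test of [15], and we use its Fourier analysis from [16]. If row $\nu$ violates it with probability $\delta_\nu$ for uniform $s,s'$, then
$$1-2\delta_\nu=\sum_\psi\hat\sigma_\nu(\psi)^3\le\max_\psi\hat\sigma_\nu(\psi),$$
where $\psi$ ranges over the characters of $\{\pm1\}^I$. Thus $\sigma_\nu$ differs from some character $\psi_\nu$ with probability at most $\delta_\nu$. Since $\sum_\nu\delta_\nu\le3\eta N$, the vector $\Psi(s)=(\psi_\nu(s))_\nu$ satisfies
$$\mathbb E_s\operatorname{rank}\big(G_1-\Psi(s)G_1s\big)\le\eta^2N+3\eta N\le4\eta N.\tag{13}$$

*Step 3: rounding.* We pass from an almost invariant subspace to an invariant one. Results of this kind appear in [17]; we use the standard argument of taking the least minimizer of a submodular function.

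The group $\{\pm1\}^I$ acts on pairs of vectors by $(t,y)\mapsto(st,\Psi(s)y)$. Let $\Gamma=\{(t,G_1t):t\in\mathbb F_p^I\}$. For subspaces $V,V'$, put
$$\operatorname{dist}(V,V')=2\dim(V+V')-\dim V-\dim V',\qquad \Phi(V)=\mathbb E_s\operatorname{dist}(V,s\Gamma).$$
The function $\Phi$ is invariant under the group, and
$$\Phi(V\cap V')+\Phi(V+V')\le\Phi(V)+\Phi(V').$$
The intersection $V$ of all its minimizers is therefore a minimizer, and it is invariant. By (13),
$$\operatorname{dist}(V,\Gamma)=\Phi(V)\le\Phi(\Gamma)\le8\eta N.$$

Since $p$ is odd, $V$ is the direct sum of its intersections with the joint eigenspaces of the group. Its projection to $\mathbb F_p^I$ is thus spanned by the unit vectors $\mathbf e_\mu$ with $\mu$ in some set $I'$. Because $\Gamma\cap V$ projects injectively,
$$|I\setminus I'|\le\dim\Gamma-\dim(\Gamma\cap V).$$
For each $\mu\in I'$, the space $V$ contains a vector $(\mathbf e_\mu,g_\mu)$ with $g_\mu$ supported on the rows $\nu$ for which $\psi_\nu(s)\equiv s_\mu$. These supports are disjoint.

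Take the $g_\mu$ as the columns of $G_0$ indexed by $I'$, and set all other columns to zero. For $\mu\in I'$, the vector $(0,(G_1-G_0)\mathbf e_\mu)$ lies in $\Gamma+V$. The span of these vectors meets $\Gamma$ trivially. Hence
$$\operatorname{rank}(G_1-G_0)\le\dim(\Gamma+V)-\dim\Gamma+|I\setminus I'|\le\operatorname{dist}(V,\Gamma)\le8\eta N.$$
Finally, extend $G_0$ by zero on the discarded rows. This adds at most $\eta N$ to the rank of the difference. ∎

Now fix $\kappa$ and suppose that $\mathbf R^*\in\mathcal C(f_{\kappa,h})$ for every admissible $h$. For each $h$, apply Lemma 3 with some $n\ge hp$. From here on, $o(n)$ refers to the limit $h\to\infty$. Then $p=o(n)$ and $\epsilon=o(1)$. Since $p\le2h^\kappa$, factors of the form $p^{o(n)}$ and $2^{O(n)}$ are both $h^{o(n)}$.

Call a subset of $\mathcal U$ *large* if it has at least $h^{\dim L-o(n)}$ elements. The set $\mathcal U$ itself is large.

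**Lemma 5.** *There is a large subset $\mathcal U^*\subseteq\mathcal U$ on which every coordinate is either constant or identically equal to a pivot.*

*Proof.* We show, for $\ell=3,2,1,0$, that on some large subset every coordinate equals a pivot or is an affine function of the pivots of levels at most $\ell$. This holds for $\ell=3$, and the case $\ell=0$ is the lemma.

Assume it for some $\ell\ge1$. Let $t$ list the pivots of level $\ell$, and let $x$ list those of lower levels. The coordinates not yet equal to a pivot form a vector
$$y=Gt+g(x),$$
where $g$ is affine and all entries of $y$ lie in $A$. Given $x$, the vector $t$ lies in a product of sets of size $h$. By largeness and the count behind (6), for some $x$ a fraction $h^{-o(n)}$ of this product occurs. Lemma 4 with $N=dn$ gives $G=G_0+G'$ with $\operatorname{rank}G'=o(n)$.

Restrict to the most common value of $G't$, losing a factor $p^{o(n)}$. Each entry of $y$ is now either an affine function of $x$, or of the form
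$$y_\nu=\lambda_\nu t_{\mu(\nu)}+g'_\nu(x),\qquad\lambda_\nu\ne0,\tag{14}$$
with $g'_\nu$ affine. Losing a further factor $2^{dn}$, we may assume that each entry in (14) satisfies $y_\nu=t_{\mu(\nu)}$ either at all points or at none.

If it does so at none, then for every $x$ that occurs, the map from $t_{\mu(\nu)}$ to $y_\nu$ in (14) is not the identity. By (G2), the pivot $t_{\mu(\nu)}$ has at most two values given $x$. If $k$ pivots are affected in this way, the set has at most $h^{\dim L}(2/h)^k$ elements. So $k=o(n)$.

Fix the values of these $k$ pivots, losing a factor $p^{o(n)}$. Every entry of $y$ now equals a pivot or is an affine function of $x$. ∎

### C. From Repetitions to Actions

Regard the $dn$ coordinates as functions on $\mathcal U^*$. All equalities between ports below are equalities of functions. Constants in $O(\cdot)$ depend only on the test.

**Lemma 6.** *If $\mathbf R^*\in\mathcal C(f_{\kappa,h})$ for one $\kappa$ and all admissible $h$, then in some finite action the fraction of failing points is $O(1/\kappa)$.*

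*Proof.* Put $\delta=(d+2)/\kappa$ and take $h$ large. By Lemma 5, the number of distinct coordinate functions is at most
$$\dim L+p\le(r+\delta)n.$$
If $k$ pivots coincide with earlier pivots, then $|\mathcal U^*|\le h^{\dim L-k}$, so $k=o(n)$. By Lemma 3, there is therefore a set $\Omega\subseteq[1:n]$ with $|\Omega|\ge(1-\delta)n$ such that the functions $a_1(i)$, $i\in\Omega$, are distinct.

Call the functions $a_1(i)$, $e_{w,1}(i)$ and $z(i)$, for $i\in\Omega$ and $w\in\mathcal B$, *standard*. A symbol determines its context, so these $r|\Omega|$ functions are distinct. At most $(r+1)\delta n$ distinct functions are nonstandard.

If $e_{w,w'}(i)$ is standard, it equals $e_{w,1}(i')$ for some $i'\in\Omega$. Comparing contexts gives
$$\hat a_{w'}(i)=a_1(i'),\qquad \hat a_{ww'}(i)=\hat a_w(i').\tag{15}$$

Define partial maps $\phi_w$ on $\Omega$ by setting $\phi_w(i)=i'$ when $\hat a_w(i)=a_1(i')$. Thus $\phi_1$ is the identity. In the rest of the proof, "almost all" means all but $O(\delta n)$ points of $\Omega$.

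For fixed $w$, the functions $e_{w^{-1},w}(i)$, $i\in\Omega$, are distinct, because their contexts contain $a_1(i)$. So almost all are standard, and (15) gives $\phi_{w^{-1}}(\phi_w(i))=i$ for almost all $i$. Hence $\phi_w$ agrees at almost all points with a permutation $\bar\phi_w$ of $\Omega$.

It follows that, for each $w'$, the functions $\hat a_{w'}(i)$ are distinct once $O(\delta n)$ points are removed. The same is then true of the functions $e_{w,w'}(i)$, so almost all of them are standard. By (15), $\bar\phi_{ww'}$ and $\bar\phi_w\bar\phi_{w'}$ agree at almost all points whenever $w,w',ww'\in\mathcal B$.

Let each free generator $w$ act on $\Omega$ by $\bar\phi_w$. Its inverse then acts as $\bar\phi_{w^{-1}}$ at almost all points. By induction on word length, almost all $i$ satisfy $wi=\phi_w(i)$ for every $w\in\mathcal B$. At such a point, whose type we denote by $\tau_i$,
$$wi=i\iff\hat a_w(i)=a_1(i)\iff\tau_i(w)=\tau_i(1).$$
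The last equivalence uses the definition of $\hat a_w$ and the fact that different colours have disjoint alphabets. Since $\tau_i$ is a type, the point passes. ∎

*Proof of Theorem 4.* Given a Turing machine, form the test of Theorem 1. If the test has no type, the machine does not halt. Otherwise, form the channels $f_{\kappa,h}$.

If the machine halts, Lemma 2 gives $\mathbf R^*\in\mathcal C(f_{\kappa,h})$ for all $\kappa,h$. If it does not halt, Lemma 6 shows that $\mathbf R^*\notin\mathcal C(f_{\kappa,h})$ for some $\kappa,h$.

The capacity region is closed, and it is preserved under decreasing the rates. So the machine fails to halt exactly when there are $\kappa,h$ and a rational tuple
$$\mathbf R\notin\mathcal C(f_{\kappa,h}),\qquad 0\le R_j<R_j^*\ \ (j\le3),\qquad R_4=0.$$
An enumeration of the pairs in Theorem 4 would thus enumerate the non-halting machines, which is impossible.

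It remains to treat the other placements. The location of $M_4$ is irrelevant, since it has rate zero and is fixed in the converse. A source holding only $M_4$ gets a one-letter alphabet.

If $M_1$ is stored with $M_3$, exchange the roles of messages 2 and 3. Achievability used only that receivers 2 and 3 know each other's message. The converse used only that $M_1$ is decodable from the output, and that each of $M_2,M_3$ is decodable from the output and all other messages.

If $M_1$ is stored with neither, give the input $(b_0,b_1)$ to its source, $u$ to the source of $M_2$, and $(c,v)$ to the source of $M_3$. The code of Lemma 2 respects this split. Every code for the split channel is also a code for (4), so the converse still applies. ∎

## VI. Examples and Insights

**Example 2.** Take the placement $\{1,4\},\{2,3\}$ and the binary adder MAC, as in Example 5 of [1]. Uniform inputs maximize all bounds in (3) at once. The capacity region is
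$$\begin{gathered}R_1+R_4\le1,\qquad R_2\le1,\qquad R_3\le1,\\ R_1+R_2\le1.5,\qquad R_1+R_3\le1.5,\qquad R_3+R_4\le1.5.\end{gathered}$$
The sum capacity is 3, attained at $(0.5,1,1,0.5)$. The scheme shown in [1] has sum rate 2.5.

**Example 3.** Exchanging the locations of $M_2$ and $M_4$ gives the placement of Example 4 of [1], to which Corollary 1 applies. Its sum capacity is nevertheless simple. For every deterministic MAC it equals
$$\max_{p(x_1)p(x_2)}\big[H(Y|X_2)+H(Y|X_1)\big].$$
For the upper bound, add (3) for $\{1,2\}$ and $\{3,4\}$; the converse part of Theorem 3 holds for every nonredundant placement. The bound is attained with $R_1=R_4=0$, since receivers 2 and 3 then know the interfering input. The uncomputable part of the region lies in the tradeoff with $R_1$.

**Remark 1.** Three active messages is the least possible number in Theorem 4. With two messages and a nonredundant placement, the proof of Theorem 3 gives the capacity region. It consists of the two singleton bounds in (3), together with the sum bound unless each receiver knows the other's message. Two sources is also the least possible number for (1), since Theorem 3 covers one source.

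**Remark 2.** Theorem 4 concerns methods that work for all channels. It does not exhibit one channel with a noncomputable region, and it does not rule out formulas for particular channels such as the binary adder MAC. Placements that replicate or split messages are also outside its scope.
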